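\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{note}{Note}
\DeclareMathOperator{\SD}{\textit{SD}}
\DeclareMathOperator{\SkD}{\textit{SkD}}
\DeclareMathOperator{\SphD}{\textit{SphD}}
\newcommand{\R}{\mathbb{R}}

\title{\MakeUppercase{Computing the Planar $\beta$-skeleton Depth by Polygonal Range Counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each pair of points in a data set $S$ of size $n$ spans a $\beta$-skeleton influence region, and the \emph{$\beta$-skeleton depth} of a point $q$ is the fraction of these regions that cover $q$. For $\beta>1$, Bremner and Shahsavarifar compute this depth in the plane in $O(n^{3/2+\epsilon})$ expected time per query point. We show that the planar depths of any $m$ query points can be computed exactly and deterministically, on the real RAM, in $O(m^{2/3}n^{4/3}+mn\log n)$ total time, for every $1\le\beta\le\infty$. Thus one query takes $O(n^{4/3})$ time, and the depths of all data points take $O(n^2\log n)$ time. For the latter task the earlier algorithm gives $O(n^{5/2+\epsilon})$, and the best general range searching bound that we know gives $O(n^{24/11+\epsilon})$. After $O(n^2)$ preprocessing, a planar query can also be answered online in $O(n\log n)$ time. These results rest on an identity that expresses the depth by counts in polygonal ranges alone. For fixed $\beta>1$ and fixed dimension $d\ge2$, we prove that a single query has the same complexity exponent as point--halfspace counting, the counting form of \emph{Hopcroft's problem}. Hence the exponent $4/3$ can be lowered if and only if it can be lowered for that problem. Finally, for planar points in general position, we show that the best constant $c$ in the inequality $\SkD_\beta\ge c\,\SD$ with the simplicial depth tends to $4/3$ as $n\to\infty$.
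\end{abstract}

\section{Introduction}

A data depth assigns to each point a number that says how central the point is in a multivariate sample. Sorting the sample by depth gives a substitute for univariate ranks. Halfspace depth~\cite{Tuk} and simplicial depth~\cite{Liu} are the classical examples. Two computational tasks arise for each such notion: finding the depth of one point, and finding the depths of all sample points in order to rank them. For the planar simplicial depth, the second task takes $O(n^2)$ time~\cite{KM}.

Another group of depth functions is built from pairs of sample points. It includes the spherical depth of Elmore, Hettmansperger, and Xuan~\cite{EHX} and the lens depth of Liu and Modarres~\cite{LM}. These are the cases $\beta=1$ and $\beta=2$ of the $\beta$-skeleton depth of Yang and Modarres~\cite{YM}. In 2018, Bremner and Shahsavarifar~\cite{BS} computed the planar depth of one point in $O(n\log n)$ time for $\beta=1$, and in $O(n^{3/2+\epsilon})$ expected time for $\beta>1$. They also proved a lower bound of $\Omega(n\log n)$. The later works~\cite{SB,Sha} reduce the problem to counting in halfplanes, disks, and circular caps, and report the same bound for exact computation.

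We know of no faster exact algorithm designed for this depth, but later results on semialgebraic range searching apply to it. The biclique partitions of Agarwal, Aronov, Ezra, Katz, and Sharir~\cite[Corollary A.6]{AAEKS} give $O(n^{2d/(d+1)+\epsilon})$ expected time for one query in $\R^d$. Agarwal, Ezra, and Sharir~\cite{AES} solve offline range searching for $m$ points and $N$ disks in expected time $O(m^{6/11}N^{9/11}+m^{2/3}N^{2/3}+m+N)$, up to subpolynomial factors. Even if each influence region is charged as a single disk, this gives $O(n^{24/11+\epsilon})$ for ranking the sample.

In this paper, we compute the planar depths of $m$ query points in $O(m^{2/3}n^{4/3}+mn\log n)$ deterministic time (Theorem~\ref{thm:main}). Table~\ref{tab} compares the bounds. For one query, the gain over the general machinery is the removal of the factor $n^\epsilon$ and of randomization. For ranking the sample, the gain is a power of $n$. The main idea is that circles are not needed: summed over the data points, the curved ranges of~\cite{BS} can be replaced by cones and wedges (Lemma~\ref{lem:identity}). All query points can then share one polygonal range counting computation on $S$.

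\begin{table}[ht]
\centering
\caption{Exact planar $\beta$-skeleton depth for $\beta>1$ on the real RAM}
\label{tab}
\begin{tabular}{|l||c|c|c|}
\hline
 & Using~\cite{BS} & Using~\cite{AAEKS,AES} & This paper\\
 & (expected) & (expected) & (deterministic)\\
\hline\hline
One query point & $O(n^{3/2+\epsilon})$ & $O(n^{4/3+\epsilon})$ & $O(n^{4/3})$\\
\hline
All $n$ data points & $O(n^{5/2+\epsilon})$ & $O(n^{24/11+\epsilon})$ & $O(n^2\log n)$\\
\hline
\end{tabular}
\end{table}

We also give a planar data structure for online queries (Theorem~\ref{thm:online}), and an $O(n^{2d/(d+1)})$ algorithm for one query in any fixed dimension $d\ge2$ (Theorem~\ref{thm:high}). Section~\ref{sec:lower} accounts for the gap between $\beta=1$ and $\beta>1$ in~\cite{BS}: for each fixed $\beta>1$, a single query is as hard as counting point--halfspace containments. This is a reduction, and not an unconditional lower bound. Section~\ref{sec:rel} addresses the closing question of~\cite{BS} about the true constant in the comparison with simplicial depth.

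\section{$\beta$-skeleton Depth}

Throughout, $S$ is a set of $n\ge2$ distinct points. General position is assumed only in Section~\ref{sec:rel}. As in~\cite{BS}, the model is the real RAM with square roots. We take one square root for each value of $\beta$.

\begin{defn}
For distinct $a,b\in\R^d$ and $1\le\beta<\infty$, the \emph{influence region} $S_\beta(a,b)$ is the intersection of the two closed balls of radius $\frac\beta2\|a-b\|$ centered at $b+\frac\beta2(a-b)$ and $a+\frac\beta2(b-a)$. The region $S_\infty(a,b)$ is the closed slab between the hyperplanes through $a$ and $b$ orthogonal to $a-b$.
\end{defn}

\begin{defn}
Let $N_\beta(q;S)$ be the number of pairs $\{a,b\}\subseteq S$ with $q\in S_\beta(a,b)$. The \emph{$\beta$-skeleton depth} is $\SkD_\beta(q;S)=N_\beta(q;S)/\binom n2$, and the \emph{spherical depth} is $\SphD=\SkD_1$. We write
\[
\lambda=1-1/\beta\in[0,1],\qquad \mu=\sqrt{1-\lambda^2}.
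\]
\end{defn}

The following criterion appears in the proof of Lemma 2 of~\cite{BS}. We prove it here to cover $\beta=1$, $\beta=\infty$, and $q\in\{a,b\}$ as well.

\begin{lemma}\label{lem:crit}
Let $u=a-q$ and $v=b-q$. Then $q\in S_\beta(a,b)$ if and only if
\[
u\cdot v\le\lambda\min\{\|u\|^2,\|v\|^2\}.
\]
\end{lemma}

\begin{proof}
For finite $\beta$, the first ball contains $q$ exactly when $\|v+\frac\beta2(u-v)\|^2\le\frac{\beta^2}4\|u-v\|^2$. This simplifies to $\|v\|^2+\beta\,v\cdot(u-v)\le0$, that is, $u\cdot v\le\lambda\|v\|^2$. The second ball is symmetric. For $\beta=\infty$, the slab contains $q$ exactly when $u\cdot(u-v)\ge0$ and $v\cdot(v-u)\ge0$.
\end{proof}

\section{Algorithms}

We rely on two published results.

\begin{fact}[Chan and Zheng~{\cite[Theorem 5.3]{CZ}}]\label{fact:cz}
Fix $d\ge2$. Given at most $k$ points and at most $k$ halfspaces in $\R^d$, the number of points in each halfspace can be computed deterministically in $O(k^{2d/(d+1)})$ total time.
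\end{fact}

As noted in~\cite[Section 2]{CZ}, degenerate inputs are allowed. By taking complements, each halfspace may be open or closed.

\begin{fact}[Chazelle~\cite{Cha}; see also~{\cite[Lemma 2.2]{CZ}}]\label{fact:cut}
There is a constant $\rho>1$ with the following property. Given $n$ lines and $1\le r\le n$, one can construct deterministically, in $O(nr)$ time, subdivisions $\Xi_0=\{\R^2\},\Xi_1,\dots,\Xi_{\lceil\log_\rho r\rceil}$ of the plane into possibly unbounded triangles. The subdivision $\Xi_j$ has $O(\rho^{2j})$ cells, and at most $n/\rho^j$ of the lines meet the interior of each cell. Each cell of $\Xi_{j-1}$ is the union of $O(1)$ cells of $\Xi_j$, called its children.
\end{fact}

\subsection{Reducing the Planar Depth to Polygonal Ranges}

For fixed $q$ and $a$, the points $b$ with $q\in S_\beta(a,b)$ form a halfplane with a disk removed. We avoid these ranges by counting the pairs whose regions do \emph{not} contain $q$, and by dividing each such pair between its two points according to its angle at $q$. The threshold is the angle $\cos^{-1}\lambda$, which also occurs in the lower bound construction of~\cite{BS}.

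\begin{defn}
For $a\ne q$ and $u=a-q$, let
\begin{align*}
C(q,a)&=\{y: u\cdot(y-q)>\lambda\|u\|\,\|y-q\|\},\\
W(q,a)&=\{y:\lambda\|u\|^2<u\cdot(y-q)\le\lambda\|u\|\,\|y-q\|\}.
\end{align*}
\end{defn}

\begin{lemma}\label{lem:identity}
For every $q$ and every $1\le\beta\le\infty$,
\begin{equation}\label{eq:identity}
N_\beta(q;S)=\binom n2-\sum_{a\in S\setminus\{q\}}\Bigl(\tfrac12\bigl|(S\setminus\{a\})\cap C(q,a)\bigr|+\bigl|S\cap W(q,a)\bigr|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Say that a pair $\{a,b\}$ \emph{misses} $q$ if $q\notin S_\beta(a,b)$. We show that each such pair contributes $1$ to the sum, and that every other pair contributes $0$. The definitions give $a\notin W(q,a)$ and $q\notin C(q,a)\cup W(q,a)$. A pair that includes $q$ does not miss $q$, and it contributes nothing. So let $u=a-q$ and $v=b-q$ be distinct and nonzero.

Suppose that $u\cdot v>\lambda\|u\|\|v\|$. The pair misses $q$ by Lemma~\ref{lem:crit}. We have $b\in C(q,a)$ and $a\in C(q,b)$, and neither point lies in the set $W$ of the other. The contribution is $\frac12+\frac12$.

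Now suppose that $u\cdot v\le\lambda\|u\|\|v\|$. The sets $C$ contribute nothing, and
\[
b\in W(q,a)\iff u\cdot v>\lambda\|u\|^2,\qquad
a\in W(q,b)\iff u\cdot v>\lambda\|v\|^2 .
\]
By Lemma~\ref{lem:crit}, the pair misses $q$ exactly when at least one of these conditions holds. They cannot both hold, since that would give $u\cdot v>\lambda\max\{\|u\|^2,\|v\|^2\}\ge\lambda\|u\|\|v\|$.
\end{proof}

\begin{lemma}\label{lem:poly}
In the plane, $C(q,a)$ is an intersection of two open halfplanes, and $W(q,a)$ is a disjoint union of two sets $W^\pm(q,a)$, each an intersection of three open or closed halfplanes. These halfplanes can be computed in constant time.
\end{lemma}

\begin{proof}
Let $u^\perp$ be $u$ rotated by $\pi/2$, and use the affine coordinates $(s,t)$ given by $y=q+su+tu^\perp$. Then
\[
C(q,a)=\bigl\{s>\lambda\sqrt{s^2+t^2}\bigr\}=\{s>0,\ \mu^2s^2>\lambda^2t^2\}=\{\mu s>\lambda t,\ \mu s>-\lambda t\}.
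\]
When $\mu=0$, all of these sets are empty. Since $W(q,a)=\{s>\lambda\}\setminus C(q,a)$, it is the disjoint union of
\[
W^+=\{s>\lambda,\ t\ge0,\ \mu s\le\lambda t\}
\quad\text{and}\quad
W^-=\{s>\lambda,\ t<0,\ \mu s\le-\lambda t\}.\qedhere
\]
\end{proof}

\subsection{Algorithm for Computing the Planar Depths of $m$ Query Points}

The next two lemmas use standard range searching techniques: vertical decomposition with subtraction (compare~\cite[Section 2.2]{CZ2}), and balancing an instance by a cutting (compare~\cite[Section 5.1]{CZ}). We give the details to handle boundary points and to avoid extra logarithmic factors.

\begin{defn}
Number the points of $S$ as $p_1,\dots,p_n$ by nondecreasing abscissa. A \emph{lower halfplane} is the open or closed halfplane below a nonvertical line. A \emph{prefix query} $(i,h)$, where $0\le i\le n$ and $h$ is a lower halfplane, asks for $|\{p_1,\dots,p_i\}\cap h|$.
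\end{defn}

\begin{lemma}\label{lem:toprefix}
Let $R$ be an intersection of at most three open or closed halfplanes. Computing $|S\cap R|$ reduces in $O(\log n)$ time to $O(1)$ prefix queries.
\end{lemma}

\begin{proof}
Take the abscissae of the vertical bounding lines and of the crossings of bounding lines. They divide the horizontal axis into $O(1)$ single points and open intervals. Let $I$ be one of these pieces, and let $V=I\times\R$. Each vertical halfplane either contains $V$ or is disjoint from it. In the second case we discard $V$.

The vertical order of the other bounding lines, including ties, is constant over $I$. The lower halfplanes that they bound are therefore nested within $V$. Hence $R\cap V=(h_1\setminus h_2)\cap V$. Here $h_1$ is the most restrictive lower halfplane of $R$ (or $\R^2$ if there is none), and $h_2$ is the complement of the most restrictive upper halfplane (or $\emptyset$). By nestedness,
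\[
|S\cap R\cap V|=\max\{0,\ |S\cap V\cap h_1|-|S\cap V\cap h_2|\}.
\]
The points of $S\cap V$ have consecutive indices, whose range is found by binary search. Each count on the right is thus either trivial or a difference of two prefix queries.
\end{proof}

We use the following duality. A point $p=(\xi,\zeta)$ becomes the line $p^*:y=\zeta-\xi x$. A lower halfplane $h$ with boundary $y=sx+t$ becomes the point $h^*=(s,t+\iota)$ if $h$ is closed, and $h^*=(s,t-\iota)$ if $h$ is open. Here $\iota$ is a positive infinitesimal, used only to break ties when $h^*$ is compared with a line. Then $h^*$ lies on no dual line, and $p\in h$ if and only if $p^*$ passes below $h^*$.

\begin{lemma}\label{lem:prefix}
Any $M\ge n$ prefix queries can be answered deterministically in $O(M^{2/3}n^{2/3}+M\log n)$ total time.
\end{lemma}

\begin{proof}
\emph{Balanced instances.} First consider at most $k$ queries on a subset of at most $k$ points, which keep their original indices. Sort the points and queries into one list, in which $p_j$ precedes $(i,h)$ exactly when $j\le i$. Split the list in half. Apply Fact~\ref{fact:cz} to the points of the first half and the queries of the second half, and recurse on both halves. The time for a list of length $\ell$ satisfies $T(\ell)=2T(\ell/2)+O(\ell^{4/3})$. The instance is therefore solved in $O(k^{4/3})$ time.

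\emph{The case $n\le M\le n^2$.} Let $r=\lceil M/n\rceil\le n$, and apply Fact~\ref{fact:cut} to the dual lines. For each cell $\sigma$ we keep two lists. The list $L_\sigma$ holds the lines that meet the interior of $\sigma$, ordered by index. The list $Q_\sigma$ holds the queries $(i,h)$ assigned to $\sigma$, ordered by $i$. The root receives all lines and all queries, after a bucket sort.

At a cell $\sigma$ that is not a leaf, pass each query of $Q_\sigma$, in order, to one child whose closure contains $h^*$. For each child $\tau$, scan $L_\sigma$ to obtain $L_\tau$ and the ordered list $B_\tau$ of those lines of $L_\sigma\setminus L_\tau$ that pass below the interior of $\tau$. Merge $B_\tau$ with $Q_\tau$, and add to the counter of each query $(i,h)\in Q_\tau$ the number of lines in $B_\tau$ of index at most $i$. Level $j$ costs $O(M+n\rho^j)$. All levels together cost $O(M\log n+nr)=O(M\log n)$.

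Suppose that a query $(i,h)$ ends at the leaf $\sigma$. A line outside $L_\sigma$ leaves the lists at exactly one cell $\tau$ on the path of the query. The point $h^*$ is in the closure of $\tau$ and is not on the line. So the line is below $h^*$ exactly when it belongs to $B_\tau$. Thus only the lines of $L_\sigma$ remain to be counted.

Let $k=\lceil n/r\rceil$, so that $|L_\sigma|\le k$ at every leaf. Divide each leaf list $Q_\sigma$ into $\lceil|Q_\sigma|/k\rceil$ groups of at most $k$ queries. There are $O(r^2+M/k)=O(r^2)$ groups in all. Each group forms a balanced instance with the points dual to $L_\sigma$. These instances cost
\[
O\bigl(r^2(n/r)^{4/3}\bigr)=O(M^{2/3}n^{2/3}).
\]

\emph{The case $M>n^2$.} Use $\lceil M/n^2\rceil$ batches of $n^2$ queries, padding the last one. By the previous case each batch costs $O(n^2\log n)$, for a total of $O(M\log n)$.
\end{proof}

\paragraph{Algorithm~\ref{alg:batch}:} The input is $S\subset\R^2$ and a list of $m$ query points. There are three steps, and the Appendix has pseudocode.
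\begin{itemize}
\item \textbf{Generating the ranges:} For each query point $q$ and each $a\in S\setminus\{q\}$, form $C(q,a)$, $W^+(q,a)$, and $W^-(q,a)$ by Lemma~\ref{lem:poly}.
\item \textbf{Counting in all ranges together:} Sort $S$ by abscissa. Convert the ranges into prefix queries by Lemma~\ref{lem:toprefix}, and answer all of them by one application of Lemma~\ref{lem:prefix}.
\item \textbf{Assembling the depths:} Subtract $1$ from the count of $C(q,a)$ whenever $a\in C(q,a)$. Evaluate Equation~\eqref{eq:identity} for each $q$, and divide by $\binom n2$.
\end{itemize}

\paragraph{Time complexity of Algorithm~\ref{alg:batch}:} There are at most $3mn$ ranges. In $O(mn\log n)$ time they yield $M=O(mn)$ prefix queries, which we pad to $M\ge n$ if necessary. Answering them takes $O((mn)^{2/3}n^{2/3}+mn\log n)$ time, and the last step takes $O(mn)$ time. The parameter $\beta$ affects only the coefficients of the ranges. We have proved our main result.

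\begin{theorem}\label{thm:main}
For $1\le\beta\le\infty$, the $\beta$-skeleton depths of $m$ points with respect to $n$ points in the plane can be computed deterministically in
\[
O(m^{2/3}n^{4/3}+mn\log n)
\]
time. The constant is independent of $\beta$, and each query may have its own $\beta$. In particular, one depth takes $O(n^{4/3})$ time, and the depths of all data points take $O(n^2\log n)$ time.
\end{theorem}

\subsection{Answering Planar Queries Online}

Goswami, Das, and Nandy~\cite{GDN} count points in a triangle in $O(\log n)$ time after $O(n^2)$ preprocessing. Lemma~\ref{lem:identity} turns a structure of this kind into one for the depth. We describe a version for prefix queries, so that open and unbounded ranges are covered.

\begin{theorem}\label{thm:online}
A set $S$ of $n$ points in the plane can be preprocessed in $O(n^2)$ time and space so that, given any $q\in\R^2$ and any $1\le\beta\le\infty$, the value $\SkD_\beta(q;S)$ is found in $O(n\log n)$ time.
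\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:identity}--\ref{lem:toprefix}, it suffices to answer a prefix query in $O(\log n)$ time. Build a balanced binary tree with leaves $p_1,\dots,p_n$. Each node stores the arrangement of the dual lines of its points. The root arrangement, together with a point location structure of query time $O(\log n)$, can be built in $O(n^2)$ time~\cite{Ede}.

The arrangement of a child arises from that of its parent by deleting lines and merging faces. A graph search, linear in the size of the parent arrangement, gives each parent face a pointer to the child face that contains it. Another search labels each face with the number of lines below it. The total cost is $\sum_jO(2^j(n/2^j)^2)=O(n^2)$.

To answer $(i,h)$, locate $h^*$ at the root. The prefix is a disjoint union of the point sets of $O(\log n)$ nodes, each lying on one root-to-leaf path or being a child of a node on it. The pointers give the face containing $h^*$ at each of these nodes in constant time. We add the labels of these faces.
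\end{proof}

\subsection{Algorithm for One Query Point in Fixed Dimension}

\begin{defn}
In the \emph{point--halfspace counting} problem we are given a set $P$ of at most $n$ points and a set $H$ of at most $n$ closed halfspaces in $\R^d$. We must count the pairs $(p,h)\in P\times H$ with $p\in h$.
\end{defn}

\paragraph{Algorithm~\ref{alg:single}:} Let $\beta>1$. With only one query point, sorting resolves the minimum in Lemma~\ref{lem:crit}.
\begin{itemize}
\item \textbf{Sorting by distance:} Move $q$ to the origin. If $q\in S$, remove it and count its $n-1$ pairs. Sort the remaining points by norm.
\item \textbf{Dividing and counting:} Split the list into an inner half $A$ and an outer half $B$. For $a\in A$ and $b\in B$, Lemma~\ref{lem:crit} says that $q\in S_\beta(a,b)$ exactly when $b$ lies in the halfspace
\[
h_a=\{y:a\cdot y\le\lambda\|a\|^2\}.
\]
Count these pairs by one call to point--halfspace counting, and recurse on $A$ and on $B$.
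\end{itemize}

\begin{theorem}\label{thm:high}
Fix $d\ge2$. Suppose that point--halfspace counting in $\R^d$ takes time $T(n)$, where $T(n)/n^{1+\delta}$ is nondecreasing for some $\delta>0$. Then, for $1<\beta\le\infty$, the $\beta$-skeleton depth of one point in $\R^d$ can be computed in $O(T(n))$ time. In particular, it can be computed deterministically in $O(n^{2d/(d+1)})$ time.
\end{theorem}

\begin{proof}
Level $j$ of Algorithm~\ref{alg:single} makes at most $2^j$ calls, each of size at most $n/2^j$. They cost at most $2^j\,2^{-j(1+\delta)}T(n)$, and the sum over $j$ is $O(T(n))$. The remaining work is $O(n\log n)=O(T(n))$. The last claim follows from Fact~\ref{fact:cz}.
\end{proof}

\section{Conditional Lower Bounds for Computing the $\beta$-skeleton Depth}\label{sec:lower}

Hopcroft's problem asks for the incidences between $n$ points and $n$ lines. It reduces to two instances of point--halfspace counting: add the counts for the two closed sides of the lines, and subtract $n^2$. Erickson~\cite{Eri} proved that it requires $\Omega(n^{4/3})$ time in the restricted class of partitioning algorithms. We now prove the converse of Theorem~\ref{thm:high}.

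\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $1<\beta\le\infty$. Point--halfspace counting in $\R^d$ reduces in $O(n)$ time to at most $6d$ computations of the $\beta$-skeleton depth of one point with respect to at most $2n$ points in $\R^d$. Consequently, for every $c>1$, one of the two problems can be solved in $O(n^c)$ time if and only if the other can.
\end{theorem}

\begin{proof}
Divide $H$ into $2d$ classes by the position and sign of the first nonzero coordinate of the outer normal. We handle each nonempty class with three depth computations. After permuting and reflecting coordinates, every halfspace of the class has the form
\[
h=\{y:\ y_d\le s_h\cdot(y_1,\dots,y_{d-1})+t_h\}.
\]
Apply three affine maps to both the points and the halfspaces; they preserve containment. First translate along the first axis, so that every $p\in P$ has first coordinate at least $2$. Next translate along the last axis, so that every $t_h$ is positive. Finally multiply the last coordinate by $\eta=\lambda/\max_ht_h$, which is positive because $\beta>1$. Since $d\ge2$, the last two maps do not change the first coordinate. We now have $\|p\|\ge2$ for all $p\in P$, and
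\[
h=\{y:w_h\cdot y\le c_h\},\qquad w_h=(-\eta s_h,1),\qquad 0<c_h=\eta t_h\le\lambda .
\]
Represent $h$ by the point
\[
a_h=\frac{c_h}{\lambda\|w_h\|^2}\,w_h .
\]
Then $\|a_h\|=c_h/(\lambda\|w_h\|)\le1$, and
\[
a_h\cdot y\le\lambda\|a_h\|^2
\iff \frac{c_h\,(w_h\cdot y)}{\lambda\|w_h\|^2}\le\frac{c_h^2}{\lambda\|w_h\|^2}
\iff y\in h .
\]
In particular $a_h$ determines $h$, so the points $a_h$ are distinct. They form a set $A$ disjoint from $P$. Because $\|a_h\|<\|p\|$, Lemma~\ref{lem:crit} shows that the origin $O$ lies in $S_\beta(a_h,p)$ exactly when $p\in h$. The count for the class is therefore
\[
N_\beta(O;A\cup P)-N_\beta(O;A)-N_\beta(O;P).
\]
Together with Theorem~\ref{thm:high}, this gives the equivalence.
\end{proof}

The problem of ranking the sample also contains real 3SUM, which asks whether three sets $X,Y,Z$ of $n$ reals have elements with $x+y+z=0$.

\begin{theorem}\label{thm:3sum}
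Fix $1<\beta<\infty$. Real 3SUM reduces in $O(n)$ time to eight computations of the $\beta$-skeleton depths of all points in a planar data set of size at most $3n$.
\end{theorem}

\begin{proof}
Let $K$ exceed the absolute value of every input number. Put $\xi_x=(x-K)/(1-\lambda)<0$ for $x\in X$, put $\alpha_y=(y+K)/\lambda>0$ for $y\in Y$, and let $L=\max_y\alpha_y-\min_x\xi_x$. The points
\[
q_x=(\xi_x,0),\qquad a_y=(\alpha_y,0),\qquad b_z=(-z,L)
\]
form three disjoint sets $Q$, $A$, and $B$. Since $\|a_y-q_x\|\le L\le\|b_z-q_x\|$, Lemma~\ref{lem:crit} gives
\[
q_x\in S_\beta(a_y,b_z)\iff -z-\xi_x\le\lambda(\alpha_y-\xi_x)\iff x+y+z\ge0 .
\]
The number of triples with nonnegative sum is thus
\[
\sum_{q\in Q}\bigl(N_\beta(q;Q\cup A\cup B)-N_\beta(q;Q\cup A)-N_\beta(q;Q\cup B)+N_\beta(q;Q)\bigr).
\]
Negating the input gives the number with nonpositive sum. A zero sum exists exactly when the two numbers total more than $n^3$.
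\end{proof}

\begin{note}
Truly subquadratic algorithms for 3SUM are now known~\cite{AV,CIMY}, so Theorem~\ref{thm:3sum} does not show that the exponent $2$ is optimal. It shows that the exponent for ranking is at least that of real 3SUM.
\end{note}

\section{Relationship Between $\beta$-skeleton Depth and Simplicial Depth}\label{sec:rel}

The planar simplicial depth $\SD(q;S)$ is the fraction of the triples of $S$ whose convex hull contains $q$. Bremner and Shahsavarifar~\cite{BS} proved $\SphD\ge\frac23\SD$, observed the factor $2$ on random data, and asked which is nearer to the truth. In general position, the asymptotic answer is halfway between.

\begin{theorem}\label{thm:sd}
Let $S\subset\R^2$ have $n\ge3$ points. Suppose that $q\notin S$ and that no line through $q$ contains two points of $S$. Then, for $1\le\beta\le\infty$,
\[
\SkD_\beta(q;S)\ge\SphD(q;S)\ge\frac43\cdot\frac{n-2}{n}\,\SD(q;S).
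\]
For each odd $n\ge3$, there are such $S$ and $q$ with $\SkD_\beta(q;S)=\frac43\cdot\frac{n-2}{n-1}\SD(q;S)>0$ for all $\beta$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:crit}. Let $G$ be the graph on $S$ that joins $a$ and $b$ when $\angle aqb\ge\pi/2$. It has $e=N_1(q;S)$ edges. Let $t$ be the number of triangles of $G$, and let $\Delta$ be the number of triples whose convex hull contains $q$.

For a triple counted by $\Delta$, the three angles at $q$ are less than $\pi$ and add up to $2\pi$. So the triple spans at least two edges of $G$, as observed in~\cite{BS}. Moreover, the line through $q$ and any of its points separates the other two. Every triangle of $G$ is counted by $\Delta$. Otherwise its points would lie in an open halfplane with $q$ on the boundary, and two angles of at least $\pi/2$ would add up to less than $\pi$.

Let $l_a$ and $r_a$ be the numbers of neighbors of $a$ on the two sides of the line $qa$, and let $d_a=l_a+r_a$. The sum $\sum_al_ar_a$ counts each of the $\Delta$ triples at least once, and each triangle of $G$ three times. We combine this with the degree count familiar from Mantel's theorem: $d_a+d_b$ is at most $n$ plus the number of common neighbors of $a$ and $b$. Hence
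\[
\Delta+2t\le\sum_al_ar_a\le\frac14\sum_ad_a^2=\frac14\sum_{ab\in G}(d_a+d_b)\le\frac{ne+3t}4 .
\]
So $\Delta\le ne/4$, and dividing by $\binom n3=\frac{n-2}3\binom n2$ gives the second inequality.

For the example, let $n=2k+1$, $q=O$, and $x_0=(-1,0)$. For $1\le j\le2k$, let $x_j=2^j(\cos\varphi_j,\sin\varphi_j)$, where the $\varphi_j\in(-\pi/6,\pi/6)$ are distinct, $k$ of them positive and $k$ negative. For $1\le i<j$ we have $x_i\cdot x_j>\frac12\|x_i\|\|x_j\|\ge\|x_i\|^2$, whereas $x_0\cdot x_j<0$ for all $j\ge1$. By Lemma~\ref{lem:crit}, $N_\beta(q;S)=n-1$ for all $\beta$. A triple contains $q$ exactly when it consists of $x_0$ and one point on each side of the horizontal axis. Thus $\Delta=(n-1)^2/4$, which gives the stated ratio.
\end{proof}

\begin{note}
Some general position assumption is needed. If $S$ lies on a line through $q$, with $k$ points on one side and $n-k$ on the other, then $e=k(n-k)$ and $\Delta=e(n-2)/2$. In this case $\SphD=\frac23\SD$.
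\end{note}

\section{Conclusions}

We expressed the planar $\beta$-skeleton depth of a point by at most $3n$ polygonal range counts. This gives $O(n^{4/3})$ time for one query, $O(n^2\log n)$ time for ranking a sample, and $O(n\log n)$ time per query after quadratic preprocessing. For fixed $\beta>1$, the exponent of a single query equals that of point--halfspace counting, so the remaining gap to the $\Omega(n\log n)$ bound of~\cite{BS} is a question about that problem. We have not proved that Theorem~\ref{thm:main} is optimal for many queries. In particular, we do not know whether a planar sample can be ranked in subquadratic time. Lemma~\ref{lem:identity} holds in every dimension, but its cones are in general not polyhedral for $d\ge3$, and our method for many queries does not extend directly.

\section*{Appendix}

\begin{algorithm}[H]
\caption{Depths of $m$ query points in the plane}\label{alg:batch}
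\begin{algorithmic}[1]
\Require Data set $S$, query points $Q$, parameter $1\le\beta\le\infty$
\State Sort $S$ by abscissa
\For{each $q\in Q$ and each $a\in S\setminus\{q\}$}
\State Convert $C(q,a)$, $W^+(q,a)$, $W^-(q,a)$ into prefix queries (Lemma~\ref{lem:toprefix})
\EndFor
\State Answer all prefix queries together (Lemma~\ref{lem:prefix})
\For{each $q\in Q$}
\State $N\gets\binom n2$
\For{each $a\in S\setminus\{q\}$}
\State $N\gets N-\frac12|(S\setminus\{a\})\cap C(q,a)|-|S\cap W^+(q,a)|-|S\cap W^-(q,a)|$
\EndFor
\State Report $N/\binom n2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Depth of one query point in $\R^d$}\label{alg:single}
\begin{algorithmic}[1]
\Require Data set $S$, query point $q$, parameter $1<\beta\le\infty$
\Procedure{Count}{$U$}
\If{$|U|\le1$} \Return $0$ \EndIf
\State Split $U$ into its first half $A$ and its second half $B$
\State $c\gets|\{(a,b)\in A\times B:b\in h_a\}|$ \Comment{point--halfspace counting}
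\State \Return $c+\textsc{Count}(A)+\textsc{Count}(B)$
\EndProcedure
\State $U\gets$ the nonzero vectors $a-q$, $a\in S$, sorted by norm
\State $N\gets\textsc{Count}(U)$
\If{$q\in S$} $N\gets N+n-1$ \EndIf
\State \Return $N/\binom n2$
\end{algorithmic}
\end{algorithm}

\end{document}
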